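# Sharp Error Estimates for the Regularization of Control and State Constrained Problems with Small or Vanishing Slater Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lavrentiev regularization of a linear-quadratic elliptic control problem with constant control bounds and a lower bound for the state on an inner subdomain. The known error estimate of order $1/2$ degenerates with the Slater margin $\tau$. We prove estimates that require only feasibility, and lower bounds for small $\tau$. For $\tau=0$ the exact order is determined by the Green function. It is never better than $1/4$, equals $1/4$ on $C^{1,1}$ domains, and is smaller for the Laplacian on polygons with an acute angle. For the Laplacian on a $C^{1,1}$ domain, and for small margin $\tau$, regularization parameter $\varepsilon$ and noise level $\sigma$, the regularization error is comparable to $\varepsilon(\tau+\varepsilon)^{-3/4}$ and the best possible worst-case noise error to $\sigma^{1/2}(\tau+\sigma)^{-1/4}$.

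**Keywords.** Optimal control, state constraints, Lavrentiev regularization, Slater condition, lower bounds, noisy data

**Mathematics Subject Classification (2020).** Primary 49M20, secondary 49K20, 49K40, 49N10

## 1. Introduction

The subject of this paper is the optimal control problem

$$
(\mathrm P)\quad\begin{cases}\min J(y,u):=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{subject to}\quad Ay=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\\ \qquad 0\le u\le b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ a.e. in }\Omega'\end{cases}
$$

in the situation where its constraints can only just be met. Here $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain, and $\Omega'$ is a nonempty open set whose closure $K$ lies in $\Omega$. The operator

$$Ay=-\sum_{i,j}D_i(a_{ij}D_jy)+a_0y$$

is uniformly elliptic, with $a_{ij}=a_{ji}\in C^{0,1}(\bar\Omega)$ and $0\le a_0\in L^\infty(\Omega)$. The numbers $\nu$ and $b$ are positive, $y_c\in L^\infty(\Omega')$, and $y_d\in L^r(\Omega)$ with $r\ge2$ and $r>N/2$. Thus $r=2$ is allowed for $N\le3$.

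The Lavrentiev regularization of Meyer, Rösch and Tröltzsch [11] leads to the problem $(\mathrm P_\varepsilon)$, in which the state constraint is replaced by

$$y+\varepsilon u\ge y_c\quad\text{a.e. in }\Omega'.$$

Let $\bar u$ and $\bar u_\varepsilon$ be the optimal controls, and let $S$ be the control-to-state mapping. Since $S$ preserves order, the control $u\equiv b$ produces the largest state. We call

$$\tau=\tau(y_c):=\operatorname*{ess\,inf}_{\Omega'}\,(Sb-y_c)\tag{1}$$

the *Slater margin*. Problem (P) is feasible if and only if $\tau\ge0$, and it has a Slater point if and only if $\tau>0$. Using a technique of Alt [1], Cherednichenko and Rösch [6] proved

$$\|\bar u-\bar u_\varepsilon\|_{L^2(\Omega)}\le C\sqrt{\varepsilon/\tau}\qquad(\tau>0),\tag{2}$$

and a similar estimate for noise in $y_c$ below the margin. The subsequent estimates of Cherednichenko, Krumbiegel and Rösch [5] and of Lorenz and Rösch [10] also rest on a Slater point. The combination with finite elements is treated by Hinze and Meyer [9]. To our knowledge, no order for $(\mathrm P_\varepsilon)$ has been published for $\tau=0$, and the true dependence on $\tau$ has not been determined.

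Both questions are governed by the function

$$\omega(s):=\sup\Big\{\int_\Omega v\,dx\ \Big|\ 0\le v\le1,\ \int_\Omega v\gamma\,dx\le s\Big\},\qquad\gamma:=S\chi_{\Omega'}.\tag{3}$$

For every $y_c$ with $\tau\ge0$ we prove

$$c\,\Big(\frac{\varepsilon}{\tau+\varepsilon}\Big)^2\omega(\tau+\varepsilon)\le\|\bar u-\bar u_\varepsilon\|^2_{L^2(\Omega)}\le C\,\frac{\varepsilon}{\tau+\varepsilon}\,\omega(\tau+\varepsilon),$$

where the lower bound requires $\tau+\varepsilon$ to be small. For $\tau=0$ the error is therefore comparable to $\sqrt{\omega(\varepsilon)}$, however smooth the data are. This is at best $\varepsilon^{1/4}$, and acute corners can make the order arbitrarily small.

For small positive margins the behaviour is better than (2) suggests. If $a_0=0$, the convergence is exactly linear for every $y_c\in L^\infty(\Omega')$ with such a margin. If in addition $\partial\Omega$ is of class $C^{1,1}$, the error is comparable to $\varepsilon(\tau+\varepsilon)^{-3/4}$. Without these two assumptions we do not determine the exact dependence on $\tau$ in the range $\varepsilon\ll\tau$. We prove no lower bounds for large margins.

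Two related ideas come from other areas. The halving of Hölder exponents in the absence of a Slater point is known for linear matrix inequalities, see Sturm [12]. Measures of sublevel sets, which are behind (3), are used to estimate the Tikhonov error of bang-bang controls, see G. and D. Wachsmuth [13].

Section 2 shows that for small margins the optimal control differs from $b$ only in a layer along $\partial\Omega$. The regularization error is estimated in Section 3. Section 4 treats noisy data, including lower bounds for arbitrary methods. In Section 5 a modified regularization recovers the order $1/2$ uniformly in $\tau\geq0$. Section 6 shows that the worst-case order drops to $1/8$ if $\Omega'=\Omega$, for the Laplacian with smooth domain and $y_c\in C^2(\bar\Omega)$. Planar examples follow in Section 7.

## 2. Optimality conditions and boundary layer

**Notation.** We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and

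$$\|e\|_\nu^2:=\nu\|e\|^2+\|Se\|^2,\qquad f(u):=J(Su,u).$$

The positive constants $c,C$ may depend on $\Omega,\Omega',A,\nu,b,y_d$. Except in Section 6, they do not depend on $y_c$. They never depend on $\varepsilon$ or on the noise. The relation $X\asymp Y$ means $cY\le X\le CY$. Finally,

$$\Omega_t:=\{x\in\Omega\mid\gamma(x)<t\},\qquad m(t):=|\Omega_t|,\qquad L_t:=\{t/2<\gamma<t\}.$$

For the standard elliptic theory used below we refer to [7]. In particular, $S$ maps $L^r(\Omega)$ into the continuous functions on $\bar\Omega$ that vanish on $\partial\Omega$. Its kernel, the Green function $G$, is symmetric and positive.

The gradient $f'(b)=\nu b+S(Sb-y_d)$ is bounded. Hence convexity gives

$$f(b)-f(u)\le C\|b-u\|_{L^1(\Omega)}.\tag{4}$$

If $w$ minimizes $f$ over a convex set containing $u$, then

$$\tfrac12\|u-w\|_\nu^2\le f(u)-f(w).\tag{5}$$

**Lemma 2.1.** *There is $t_0>0$ such that $\gamma>2t_0$ on $K$ and, for all $z\in K$,*

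$$G(\cdot,z)\ge c\gamma\ \text{ in }\Omega,\qquad G(\cdot,z)\le C\gamma\ \text{ in }\Omega_{t_0}.\tag{6}$$

*Moreover, for $0<t\le t_0$,*

$$m(2t)\le C|L_t|\le Cm(t),\qquad m(t)\ge ct.\tag{7}$$

*Proof.* Choose a connected open set $D$ with $K\subset D\Subset\Omega$, and let $2t_0<\min_{\bar D}\gamma$. For $x\notin\bar D$, the function $G(x,\cdot)$ is a positive solution of the homogeneous equation in $D$. Since $\gamma(x)=\int_{\Omega'}G(x,z)\,dz$, Harnack's inequality gives $G(x,z)\asymp\gamma(x)$ for $z\in K$. On $\bar D\times K$ the function $G$ has a positive lower bound, and $\gamma$ is bounded. This proves (6).

Cover $\partial\Omega$ by finitely many charts in which $\Omega$ lies above a Lipschitz graph, and let $n$ be the vertical unit vector of a chart. There are $h_0,\alpha>0$ such that, for boundary points $\xi$ of the chart and $0<h'\le h\le h_0$, we have $\operatorname{dist}(\xi+hn,\partial\Omega)\asymp h$ and

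$$\gamma(\xi+h'n)\le C(h'/h)^\alpha\sup_{\Omega\cap B(\xi,h)}\gamma\le C(h'/h)^\alpha\gamma(\xi+hn).\tag{8}$$

The first inequality is the boundary Hölder estimate [7, Theorem 8.27]. The second is the Carleson estimate [3] for positive solutions vanishing on a Lipschitz boundary portion. It is stated there without a zero order term. To remove that term, extend the coefficients and divide $\gamma$ by a positive solution $w$ of $Aw=0$ in a ball containing $\bar\Omega$. Outside $K$ the quotient solves the homogeneous equation with coefficients $w^2a_{ij}$ and no zero order term.

After decreasing $t_0$, each $x\in\Omega_{2t}$ has the form $\xi+hn$ with $h<h_0$ and $\gamma(\xi+h_0n)>t$. Choose $x'=\xi+h'n$ with $\gamma(x')=3t/4$. If $\gamma(x)\le3t/4$, we can take $h\le h'<h_0$. Otherwise we take $h'<h$, and (8) gives $h'\ge ch$. In both cases $|x-x'|\le Ch'$.

Harnack's inequality and the interior Hölder estimate show that $B(x',ch')\subset L_t$. Hence the Hardy–Littlewood maximal function of $\chi_{L_t}$ is at least $c$ on $\Omega_{2t}$. The weak type $(1,1)$ inequality yields $m(2t)\le C|L_t|$.

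Finally, test the equation for $\gamma$ with $\gamma_t:=\min(\gamma,t)$. This gives $\|\nabla\gamma_t\|^2\le Ct$. By Poincaré's inequality in $W_0^{1,1}(\Omega)$,

$$t|\Omega'|\le\|\gamma_t\|_{L^1(\Omega)}\le C\|\nabla\gamma_t\|_{L^1(\Omega_t)}\le C\sqrt{t\,m(t)}.$$

Thus $m(t)\ge ct$. □

The function $\omega$ is concave and nondecreasing, with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. Therefore $\omega(ks)\asymp\omega(s)$ for fixed $k>0$, which allows us to interchange $\varepsilon$ and $b\varepsilon$ in our estimates. Furthermore,

$$\ell(s):=s/\omega(s)$$

is nondecreasing and satisfies $\ell(2s)\le2\ell(s)$.

**Lemma 2.2.** *For $s,t>0$ we have*

$$\omega(s)\le m(t)+s/t,\qquad m(\ell(s))\le\omega(s)\le2m(2\ell(s)).\tag{9}$$

*There is $\beta>0$ with $c\sqrt s\le\omega(s)\le Cs^\beta$ for $s\le1$. In particular, $\ell(s)\to0$ as $s\to0$. If $\partial\Omega$ is of class $C^{1,1}$, then $|\nabla\gamma|\le C$, $m(t)\le Ct$, and $\omega(s)\asymp\ell(s)\asymp\sqrt s$ for $s\le1$.*

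*Proof.* Splitting $\int v$ into the integrals over $\Omega_t$ and its complement gives the first inequality in (9). The choice $t=2\ell(s)$ gives the last one. Suppose that $m(\ell(s))>\omega(s)$. A subset $E$ of $\Omega_{\ell(s)}$ of measure $\omega(s)$ then satisfies $\int_E\gamma<s$. It can be enlarged slightly, in contradiction to (3).

By (7) and (9), $\omega(s)\ge c\min(\ell(s),t_0)$, so $\omega(s)\ge c\sqrt s$ for $s\leq 1$. Also $m(t/2)\le m(t)-|L_t|\le(1-c)m(t)$ for $t\le t_0$. Hence $m(t)$ is bounded by a multiple of a positive power of $t$. By (9), the same is true of $\omega$.

On a $C^{1,1}$ domain we have $\gamma\in C^1(\bar\Omega)$, and Hopf's lemma gives $\gamma\asymp\operatorname{dist}(\cdot,\partial\Omega)$. Thus $m(t)\le Ct$, and we use (9) with $t=\sqrt s$. □

We shall compare problems with different bounds $\psi\in L^\infty(\Omega')$. Let

$$U(\psi):=\{u\in L^2(\Omega)\mid0\le u\le b,\ Su\ge\psi\text{ a.e. in }\Omega'\}.$$

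For $\tau(\psi)\ge0$, let $u[\psi]$ be the unique minimizer of $f$ over $U(\psi)$. The function

$$\psi^*(z):=\lim_{\rho\to0}\ \operatorname*{ess\,sup}_{\Omega'\cap B(z,\rho)}\psi$$

is upper semicontinuous on $K$. A function $y\in C(K)$ satisfies $y\ge\psi$ a.e. in $\Omega'$ if and only if $y\ge\psi^*$ on $K$. The points of $K$ at which $Su[\psi]=\psi^*$ are called *contact points*.

**Lemma 2.3.** *Let $s=\tau(\psi)\ge0$. Every $u\in U(\psi)$ satisfies*

$$\int_\Omega(b-u)\gamma\,dx\le Cs,\qquad\|b-u\|_{L^1(\Omega)}\le C\omega(s).\tag{10}$$

*In particular, $U(\psi)=\{b\}$ if $s=0$. If $s>0$ and $u=u[\psi]$, there is a finite measure $\mu\ge0$, supported in the set of contact points, such that*

$$\int_\Omega(f'(u)-S\mu)(w-u)\,dx\ge0\quad\text{whenever }0\le w\le b.\tag{11}$$

*Here $S\mu:=\int_KG(\cdot,z)\,d\mu(z)\in L^1(\Omega)$. Equivalently, with the pointwise projection $\Pi_{[0,b]}$,*

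$$u=\Pi_{[0,b]}\Big(\frac{S\mu+q}{\nu}\Big),\qquad q:=S(y_d-Su).\tag{12}$$

*Proof.* By (6), $c\int(b-u)\gamma\le S(b-u)\le Sb-\psi$ a.e. in $\Omega'$. This and (3) give (10).

The multiplier is obtained as in Casas [4]. The operator $S:L^\infty(\Omega)\to C(K)$ is continuous, and $Sb$ is an interior point of $\mathcal C:=\{y\in C(K)\mid y\ge\psi^*\}$. The sum and chain rules for convex subdifferentials give a measure $\mu$ with (11) and $\int(y-Su)\,d\mu\ge0$ for all $y\in\mathcal C$. The last condition implies that $\mu$ is nonnegative and vanishes on the relatively open set $\{Su>\psi^*\}$. □

The next lemma is the basis of all our lower bounds for inner subdomains.

**Lemma 2.4.** *There are $\tau_0,\kappa\in(0,1]$, independent of $\psi$, with the following property. Let $0<s=\tau(\psi)\le\tau_0$, $\ell=\ell(s)$ and $u=u[\psi]$, and let $\mu$ be any multiplier from Lemma 2.3. Then*

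(a) *$\mu(K)\asymp1/\ell$;*

(b) *$\ell/\kappa\le t_0$, and $u=b$ outside $\Omega_{\ell/\kappa}$, in particular on $\Omega'$;*

(c) *$0<u<b$ on $\{\kappa\ell/4<\gamma<\kappa\ell\}$.*

*Proof.* Put $\lambda:=\mu(K)$ and $v:=b-u$. In (12) we have $|q|\le q_0:=S(|y_d|+Sb)$. The function $q_0$ is continuous and vanishes on $\partial\Omega$, so $\sup_{\Omega_t}q_0\to0$ as $t\to0$.

At contact points, $Sv=Sb-\psi^*\ge s$. Where $v>0$, formula (12) gives $S\mu\le\nu b+q_0\le C$. By (10),

$$\lambda s\le\int_KSv\,d\mu=\int_\Omega v\,S\mu\,dx\le C\omega(s).$$

Thus $\lambda\le C/\ell$.

For $t\le t_0$ we have $S\mu\le C\lambda t$ on $\Omega_t$ by (6). Hence there are constants $t_1\in(0,t_0]$ and $c_1>0$ such that $v\ge b/2$ on $\Omega_t$ for $t:=\min(t_1,c_1/\lambda)$. Here $t=t_1$ if $\lambda=0$. From (7) and (10),

$$t\,m(t)\le Ct|L_t|\le C\int_\Omega v\gamma\,dx\le Cs.$$

For small $\tau_0$ this excludes $t=t_1$. If $t\ge2\ell$, then $m(t)\ge\omega(s)/2$ by (9), and the last display gives $t\le C\ell$. So $c_1/\lambda=t\le C\ell$ in every case, which proves (a).

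By (a) and (6), there are constants $c_2\le C_2$ with $S\mu\ge c_2\gamma/\ell$ in $\Omega$ and $S\mu\le C_2\gamma/\ell$ in $\Omega_{t_0}$. Fix $\kappa\le1$ such that

$$c_2/\kappa\ge\nu b+\max q_0,\qquad C_2\kappa\le\nu b/2.$$

Then decrease $\tau_0$ so that $\ell/\kappa\le t_0$ and $q_0<c_2\kappa/4$ on $\Omega_\ell$. Now (b) and (c) follow from (12). □

The number $\tau_0$ is fixed from now on. The Slater condition is replaced by mere feasibility.

**Assumption (F).** The margin $\tau=\tau(y_c)$ is nonnegative.

## 3. Two-sided bounds for the regularization error

For the upper bound we form a convex combination, as in [1, 6]. The gain over (2) comes from (10): when the margin is small, all feasible controls are close to $b$.

**Lemma 3.1.** *Suppose that* (F) *holds, and let $\eta>0$. Let $U\subset L^2(\Omega)$ be closed and convex, with $b\in U$ and $U(y_c+\eta)\subset U\subset U(y_c-\eta)$. Then the minimizer $u_U$ of $f$ over $U$ satisfies*

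$$\|u_U-\bar u\|_\nu^2\le C\frac{\eta}{\tau+\eta}\,\omega(\tau+\eta).$$

*Proof.* Put $w:=u[y_c-\eta]$, $\delta:=\min\big(1,\frac{2\eta}{\tau+\eta}\big)$ and $w_\delta:=(1-\delta)w+\delta b$. If $\delta<1$, then

$$Sw_\delta\ge y_c-\eta+\delta(\tau+\eta)=y_c+\eta.$$

If $\delta=1$, then $w_\delta=b$. In both cases $w_\delta\in U$. Using (5), convexity, (4) and (10), we obtain

$$\tfrac12\|u_U-w\|_\nu^2\le f(u_U)-f(w)\le f(w_\delta)-f(w)\le\delta\big(f(b)-f(w)\big)\le C\delta\,\omega(\tau+\eta).$$

This also applies to $U=U(y_c)$, whose minimizer is $\bar u$. The triangle inequality finishes the proof. □

**Lemma 3.2.** (a) *Let $\psi_1,\psi_2$ have margins in $[0,s]$, where $0<s\le\tau_0$. Then $e:=u[\psi_1]-u[\psi_2]$ satisfies*

$$\|Se\|_{C(K)}\le Cs\,\omega(s)^{-1/2}\|e\|.$$

(b) *If $\tau(\psi)\ge0$, $\eta>0$ and $s:=\tau(\psi)+\eta\le\tau_0$, then*

$$\|u[\psi]-u[\psi-\eta]\|\ge c\,\frac\eta s\sqrt{\omega(s)}.$$

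*Proof.* By Lemmas 2.3 and 2.4(b), $e$ vanishes outside $\Omega_t$, where $t=\ell(s)/\kappa\le t_0$. Hence (6) gives $|Se|\le Ct\,m(t)^{1/2}\|e\|$ on $K$. Since $m(t)\le Cm(\ell(s))\le C\omega(s)$ by (7) and (9), part (a) follows.

In (b), the multiplier for $\psi-\eta$ is nonzero by Lemma 2.4(a). So this problem has a contact point $z$. There we have $Su[\psi-\eta](z)=\psi^*(z)-\eta\le Su[\psi](z)-\eta$. It remains to apply (a). □

**Theorem 3.3.** *Suppose that* (F) *holds. Then, for every $\varepsilon>0$,*

$$\|\bar u-\bar u_\varepsilon\|_\nu^2\le C\frac{\varepsilon}{\tau+\varepsilon}\,\omega(\tau+\varepsilon).\tag{13}$$

*If $\tau+b\varepsilon\le\tau_0$, then $\bar u_\varepsilon=u[y_c-b\varepsilon]$ and*

$$\|\bar u-\bar u_\varepsilon\|\ge c\,\frac{\varepsilon}{\tau+\varepsilon}\sqrt{\omega(\tau+\varepsilon)}.\tag{14}$$

*If in addition $\tau\le b\varepsilon$, in particular if $\tau=0$, then*

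$$\|\bar u-\bar u_\varepsilon\|\asymp\sqrt{\omega(\varepsilon)}\ge c\,\varepsilon^{1/4}.$$

*Proof.* The admissible set of $(\mathrm P_\varepsilon)$ lies between $U(y_c)$ and $U(y_c-b\varepsilon)$. Lemma 3.1 with $\eta=b\varepsilon$ gives (13).

Let $\tau+b\varepsilon\le\tau_0$. The control $u[y_c-b\varepsilon]$ equals $b$ on $\Omega'$ by Lemma 2.4(b), so it is admissible for $(\mathrm P_\varepsilon)$. As it minimizes $f$ over a larger set, it is $\bar u_\varepsilon$. Lemma 3.2(b) now gives (14). The last assertion follows from (13), (14) and Lemma 2.2. □

For $\varepsilon\ll\tau$ there is a gap between (13) and (14). To reduce it, we recover moments of the multiplier from the control on the layer where both control bounds are inactive.

**Lemma 3.4.** *Let $a_0=0$ and $h\equiv1$. If $A=-\Delta$, then $h$ may also be $h(x)=x_1-z_1$ with any $z\in K$. Let $s>0$, and let $\psi_1,\psi_2$ have margins in $[s,2s]\cap(0,\tau_0]$ and multipliers $\mu_1,\mu_2$. Then*

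$$\Big|\int_Kh\,d(\mu_1-\mu_2)\Big|\le C_s\|u[\psi_1]-u[\psi_2]\|,$$

*where $C_s$ depends also on $s$. If $\partial\Omega$ is of class $C^{1,1}$, then $C_s\le Cs^{-3/4}$.*

*Proof.* Put $e:=u[\psi_1]-u[\psi_2]$ and $t:=\kappa\ell(s)$. Since $\ell(s)\le\ell(\tau(\psi_i))\le2\ell(s)$, Lemma 2.4(c) shows that both controls lie strictly between $0$ and $b$ on $L_t$. Hence (12) gives

$$S\mu_1-S\mu_2=\nu e+S^2e\quad\text{on }L_t.$$

Fix $\zeta\in C^\infty(\mathbb R)$ with $\zeta=0$ on $(-\infty,0.6]$ and $\zeta=1$ on $[0.9,\infty)$. The function $\phi:=h\,\zeta(\gamma/t)$ has compact support in $\Omega$ and equals $h$ on $K$. By interior regularity it belongs to $W^{2,p}(\Omega)$ for all $p<\infty$. We have $Ah=0$ in $\Omega$ and $A\gamma=0$ on $L_t$. Therefore

$$g:=A\phi=-\frac{h}{t^2}\,\zeta''(\gamma/t)\sum_{i,j} a_{ij}D_i\gamma D_j\gamma-\frac2t\,\zeta'(\gamma/t)\sum_{i,j} a_{ij}D_i\gamma D_jh$$

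is bounded and vanishes outside $L_t$. Since $\phi=Sg$, it follows that

$$\int_Kh\,d(\mu_1-\mu_2)=\int_{L_t}g\,(S\mu_1-S\mu_2)\,dx=(g,\nu e+S^2e).$$

The modulus of the right-hand side is at most $C\|g\|\|e\|$, and $\|g\|$ is bounded in terms of $s$. On a $C^{1,1}$ domain, Lemma 2.2 gives $\|g\|\le Ct^{-2}m(t)^{1/2}\le Cs^{-3/4}$. □

**Theorem 3.5.** *Suppose that* (F) *holds, $a_0=0$, $\varepsilon>0$ and $\tau+b\varepsilon\le\tau_0$. If $\tau>0$, then*

$$c_\tau\varepsilon\le\|\bar u-\bar u_\varepsilon\|\le C_\tau\varepsilon$$

*with positive constants that depend on $y_c$ only through $\tau$. If $\partial\Omega$ is of class $C^{1,1}$, then, including the case $\tau=0$,*

$$\|\bar u-\bar u_\varepsilon\|\asymp\frac{\varepsilon}{(\tau+\varepsilon)^{3/4}}.$$

*Proof.* The lower bounds follow from (14) and Lemma 2.2. For $b\varepsilon\ge\tau$, the upper bounds follow from (13) and Lemma 2.2.

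Let $b\varepsilon<\tau$ and $e:=\bar u-\bar u_\varepsilon$. Recall that $\bar u_\varepsilon=u[y_c-b\varepsilon]$. Let $\mu_1$ and $\mu_2$ be multipliers for the bounds $y_c$ and $y_c-b\varepsilon$. On the support of $\mu_1$ we have $Se\le b\varepsilon$, and on the support of $\mu_2$ we have $Se\ge b\varepsilon$. We test each of the two inequalities (11) with the other solution and add. This gives

$$\|e\|_\nu^2\le\int_KSe\,d(\mu_1-\mu_2)\le b\varepsilon\big(\mu_1(K)-\mu_2(K)\big).$$

Lemma 3.4 with $h\equiv1$ and $s=\tau$ now yields both upper bounds. □

**Remark 3.6.** The state constraint is active in Theorem 3.5, and nothing is assumed about the contact set or the regularity of the multiplier. The exactness result [10, Theorem 5.2] concerns an inactive state constraint. The bound displayed in [10, Lemma 5.1] is linear in the parameter, but it is quoted from [6, Theorem 5.4], which estimates the squared norm.

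## 4. Optimal stability with respect to noisy data

Let $(\mathrm P_\varepsilon^\sigma)$ be the problem $(\mathrm P_\varepsilon)$, $\varepsilon\ge0$, with data satisfying

$$\|y_c^\sigma-y_c\|_{L^\infty(\Omega')}\le\sigma_c,\qquad\|y_d^\sigma-y_d\|\le\sigma_d.$$

By monotonicity, it is feasible if and only if $b$ is admissible. This holds for all such perturbations if and only if $\sigma_c\le\tau+b\varepsilon$. Thus the choice $\varepsilon=\sigma_c/b$ guarantees feasibility under (F), without knowledge of $\tau$.

**Theorem 4.1.** *Suppose that* (F) *holds, that $(\mathrm P_\varepsilon^\sigma)$ is feasible, and that $\eta:=b\varepsilon+\sigma_c>0$. Then its solution satisfies*

$$\|\bar u-\bar u_\varepsilon^\sigma\|_\nu\le C\Big(\frac{\eta}{\tau+\eta}\,\omega(\tau+\eta)\Big)^{1/2}+\sigma_d.$$

*Proof.* The admissible set $U$ of $(\mathrm P_\varepsilon^\sigma)$ satisfies the assumptions of Lemma 3.1, which bounds $\|u_U-\bar u\|_\nu$. Put $e:=\bar u_\varepsilon^\sigma-u_U$. Adding the two variational inequalities on $U$ gives $\|e\|_\nu^2\le(y_d^\sigma-y_d,Se)\le\sigma_d\|e\|_\nu$. □

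We now ask whether another method can do better. Let $y_d$ be known exactly, and define, for numbers $\tau\ge0$ and $\sigma>0$,

$$E(\tau,\sigma):=\inf_R\ \sup\Big\{\|R(\psi^\sigma)-u[\psi]\|\ \Big|\ \tau(\psi)\ge\tau,\ \|\psi^\sigma-\psi\|_{L^\infty(\Omega')}\le\sigma\Big\}.$$

The infimum is taken over all mappings $R:L^\infty(\Omega')\to L^2(\Omega)$. In the setting of Theorem 3.5, a constant shift of the bound has only a linear effect. For $\sigma\ll\tau$ we therefore use a perturbation designed to move the contact point.

**Lemma 4.2.** *Let $A=-\Delta$, let $\partial\Omega$ be of class $C^{1,1}$, and let $0<\sigma\le\tau$ with $\tau+\sigma\le\tau_0$. There are bounds $\psi_1,\psi_2$ with $\tau(\psi_1)=\tau$, $\psi_1-\sigma\le\psi_2\le\psi_1$ and*

$$\|u[\psi_1]-u[\psi_2]\|\ge c\,\sigma^{1/2}\tau^{-1/4}.$$

*Proof.* Fix a ball $B(x_0,2\rho)\subset\Omega'$ and put $B:=B(x_0,\rho)$. With a constant $M$ to be chosen, let

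$$\psi_1(x):=(Sb)(x)-\tau\big(1+M|x-x_0|^2\big).$$

Then $\tau(\psi_1)=\tau$.

Consider any $\psi$ with $\psi_1-\sigma\le\psi\le\psi_1$. Its margin lies in $[\tau,\tau+\sigma]$. By Lemma 2.4(b), (6) and (10), the function $S(b-u[\psi])$ is harmonic in $\Omega'$ and takes values in $[0,C\tau]$ on $K$. Hence its second derivatives are bounded by $C\tau$ in $B$. Moreover, each contact point $x$ satisfies $M|x-x_0|^2\le C$. These constants do not depend on $M$.

We can therefore fix $M\ge4/\rho^2$, independently of $\tau$ and $\sigma$, with two properties. The contact points of all such $\psi$ lie in $B(x_0,\rho/2)$, and the function $F:=Su[\psi_1]-\psi_1\ge0$ satisfies $M\tau I\le D^2F\le3M\tau I$ in $B$. The multiplier $\mu_1$ is nonzero, so $F$ has exactly one zero $z$. The measure $\mu_1$ is concentrated at $z$, and

$$\tfrac12M\tau|x-z|^2\le F(x)\le\tfrac32M\tau|x-z|^2\quad\text{in }B.\tag{15}$$

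Define

$$\delta:=\Big(\frac{\sigma}{12M\tau}\Big)^{1/2}\le\frac\rho4,\qquad h(x):=x_1-z_1,\qquad\psi_2:=\psi_1-\sigma\chi_{\{h<\delta\}}.$$

Put $e:=u[\psi_2]-u[\psi_1]$. It suffices to prove $\|e\|\ge c\tau^{1/4}\delta$.

Suppose first that $h\ge\delta$ at all contact points for $\psi_2$. Then Lemmas 2.4(a) and 3.4 give

$$c\tau^{-1/2}\delta\le\delta\mu_2(K)\le\int_Kh\,d(\mu_2-\mu_1)\le C\tau^{-3/4}\|e\|,$$

as required.

Otherwise there is a contact point $x\in B$ with $h(x)<\delta$, and $(Se)(x)=-\sigma-F(x)$. At $x':=z+(2\delta,0,\dots,0)\in B$, feasibility and (15) give $(Se)(x')\ge-F(x')\ge-\sigma/2$. Consequently,

$$(Se)(x')-(Se)(x)\ge\tfrac\sigma2+\tfrac12M\tau|x-z|^2\ge\tfrac14M\tau\big(2\delta+|x-z|\big)^2.$$

Since $|x'-x|\le2\delta+|x-z|$, we obtain $\sup_B|\nabla Se|\ge M\tau\delta/2$. On the other hand, $Se$ is harmonic in $\Omega'$. By Lemma 3.2(a),

$$\sup_B|\nabla Se|\le C\|Se\|_{C(K)}\le C\tau^{3/4}\|e\|.$$

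Again $\|e\|\ge c\tau^{1/4}\delta$. □

**Theorem 4.3.** *Let $\tau\ge0$, $\sigma>0$ and $\tau+\sigma\le\tau_0$. If $\tau\le\sigma$, then*

$$E(\tau,\sigma)\asymp\sqrt{\omega(\sigma)}.$$

*If $A=-\Delta$ and $\partial\Omega$ is of class $C^{1,1}$, then, without the restriction $\tau\le\sigma$,*

$$E(\tau,\sigma)\asymp\frac{\sigma^{1/2}}{(\tau+\sigma)^{1/4}}.$$

*In both cases the Lavrentiev regularization with $\varepsilon=\sigma/b$ attains this order.*

*Proof.* The upper bounds follow from Theorem 4.1 with $\varepsilon=\sigma/b$, because $\omega(s)/s$ is nonincreasing.

If $\tau(\psi_1)=\tau$ and $\psi_1-\sigma\le\psi_2\le\psi_1$, then the datum $\psi^\sigma=\psi_1$ is compatible with both bounds. Hence $2E(\tau,\sigma)\ge\|u[\psi_1]-u[\psi_2]\|$. For $\tau\le\sigma$ we take $\psi_1=Sb-\tau$ and $\psi_2=\psi_1-\sigma$, and use Lemma 3.2(b). For $\sigma\le\tau$ we use Lemma 4.2. □

## 5. A feasible regularization

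The loss of order with respect to noise cannot be avoided. The loss with respect to $\varepsilon$ can. Let $(\mathrm P_\varepsilon^b)$ be the problem with the mixed constraint

$$y+\varepsilon(u-b)\ge y_c\quad\text{a.e. in }\Omega'.$$

Centering the Lavrentiev term at a reference control is the idea of Gugat's prox-regularization [8]. Here the reference control is the upper bound.

**Theorem 5.1.** *Suppose that* (F) *holds. For every $\varepsilon>0$, problem $(\mathrm P_\varepsilon^b)$ has a unique solution $u_\varepsilon^b$. It is feasible for* (P), *and*

$$\|\bar u-u_\varepsilon^b\|_\nu^2\le C\varepsilon$$

*with $C$ independent of $y_c$, and thus of $\tau$. If $\tau\le\tau_0$, then $u_\varepsilon^b=\bar u$.*

*Proof.* The admissible set is closed and convex, contains $b$, and lies between $U(y_c+b\varepsilon)$ and $U(y_c)$. If $\tau\le\tau_0$, then $\bar u=b$ on $\Omega'$ by Lemmas 2.3 and 2.4(b). Thus $\bar u$ is admissible for $(\mathrm P_\varepsilon^b)$, and hence optimal. If $\tau>\tau_0$, we apply Lemma 3.1 with $\eta=b\varepsilon$ and use $\omega\le|\Omega|$. □

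In comparison, the constraint $y-\varepsilon u\ge y_c$ of [6, Section 5] leaves no admissible control when $\tau=0$. By Lemma 2.3 the only candidate is $b$, and it violates this constraint for every $\varepsilon>0$.

## 6. Constraints up to the boundary

In this section only, let $\Omega'=\Omega$. We assume that $A=-\Delta$, that $\partial\Omega$ is smooth, and that $y_c\in C^2(\bar\Omega)$. Constants may now depend on $y_c$. We have $\gamma=S1\asymp\operatorname{dist}(\cdot,\partial\Omega)$, so $m(t)\le Ct$ and $\omega(s)\le C\sqrt s$. In place of (6) we use the following form of Hopf's lemma [2, Lemma 3.2]:

$$Sv\ge c\,\gamma\int_\Omega v\gamma\,dx\quad\text{for }0\le v\in L^\infty(\Omega).\tag{16}$$

**Theorem 6.1.** *In this setting, suppose that* (P) *is feasible. Then $\|\bar u-\bar u_\varepsilon\|\le C\varepsilon^{1/8}$ for $0<\varepsilon\le1$. If $y_d=0$ and $y_c(x)=(Sb)(x)-|x-\xi|^2$ with $\xi\in\partial\Omega$, then also $\|\bar u-\bar u_\varepsilon\|\ge c\,\varepsilon^{1/8}$ for all small $\varepsilon$.*

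*Proof.* Feasibility implies $\tau^*:=\inf_\Omega(Sb-y_c)/\gamma\ge0$. The function $w:=y_c-S\bar u_\varepsilon$ is nonpositive on $\partial\Omega$, and the mixed constraint reads

$$w-\varepsilon\Delta w\le-\varepsilon\Delta y_c.$$

The barrier $W:=1-e^{-\gamma/\sqrt\varepsilon}$ satisfies

$$W-\varepsilon\Delta W=W+(1-W)\big(|\nabla\gamma|^2+\sqrt\varepsilon\big)\ge c,$$

because $\gamma+|\nabla\gamma|\ge c$ on $\bar\Omega$. The maximum principle gives $w\le C\varepsilon W\le\eta\gamma$ with $\eta:=C\sqrt\varepsilon$.

For $v:=b-\bar u_\varepsilon$ we thus have $Sv\le Sb-y_c+\eta\gamma$. By (16),

$$\int_\Omega v\gamma\,dx\le C(\tau^*+\eta).\tag{17}$$

With $\delta:=\eta/(\tau^*+\eta)$, the control $(1-\delta)\bar u_\varepsilon+\delta b$ is feasible for (P). Now (5), (4) and (17) give

$$\tfrac12\|\bar u-\bar u_\varepsilon\|_\nu^2\le\delta\big(f(b)-f(\bar u_\varepsilon)\big)\le C\delta\sqrt{\tau^*+\eta}\le C\sqrt\eta.$$

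This is the upper bound.

For the special data we have $\tau^*=0$, so $\bar u=b$ by (16). Fix a small $\rho>0$ and let $Z:=\Omega_t\setminus B(\xi,2\rho)$. For small $t$ we have $|Z|\asymp t$ and $\|S\chi_Z\|_{L^1(\Omega)}=\int_Z\gamma\le Ct^2$. The function $S\chi_Z$ is harmonic in $\Omega\cap B(\xi,2\rho)$ and vanishes on $\partial\Omega$. Local boundary estimates therefore give

$$bS\chi_Z(x)\le Ct^2|x-\xi|\le|x-\xi|^2+b\varepsilon\quad\text{in }\Omega\cap B(\xi,\rho),$$

provided that $t=c\,\varepsilon^{1/4}$ with small $c$. Outside $B(\xi,\rho)$ we have $bS\chi_Z\le\rho^2\le|x-\xi|^2$ for small $\varepsilon$, since $S\chi_Z\to0$ uniformly.

Hence $b-b\chi_Z$ is admissible for $(\mathrm P_\varepsilon)$. As $y_d=0$, we obtain from (4)

$$C\|v\|_{L^1(\Omega)}\ge f(b)-f(\bar u_\varepsilon)\ge f(b)-f(b-b\chi_Z)\ge\tfrac\nu2b^2|Z|\ge c\,\varepsilon^{1/4}.$$

On the other hand, splitting $\Omega$ at the level $\gamma=T$ and using (17) gives

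$$\|v\|_{L^1(\Omega)}\le C\sqrt T\,\|v\|+C\sqrt\varepsilon/T.$$

Choosing for $T$ a large multiple of $\varepsilon^{1/4}$, we find $\|v\|\ge c\,\varepsilon^{1/8}$. □

## 7. Examples

We return to $\Omega'\Subset\Omega$. Let $A=-\Delta$, and let $\Omega\subset\mathbb R^2$ be a simply connected Lipschitz domain. Let $\Phi$ map the unit disc conformally onto $\Omega$, with $\Phi(0)\in\Omega'$. We take any bound with $\tau=0$, for instance the constant $y_c\equiv\min_KSb$.

**Corollary 7.1.** *In this setting, $\|\bar u-\bar u_\varepsilon\|=O(\varepsilon^{1/4})$ holds if and only if $\Phi'$ belongs to the Hardy space $H^2$. If $\Omega$ is a polygon with smallest interior angle $\vartheta$, then for small $\varepsilon$*

$$\|\bar u-\bar u_\varepsilon\|\asymp\begin{cases}\varepsilon^{1/4}&\text{if }\vartheta>\pi/2,\\(\varepsilon|\log\varepsilon|)^{1/4}&\text{if }\vartheta=\pi/2,\\\varepsilon^{\vartheta/(\pi+2\vartheta)}&\text{if }\vartheta<\pi/2.\end{cases}$$

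*The same orders, with $\sigma$ in place of $\varepsilon$, hold for $E(0,\sigma)$.*

*Proof.* By Theorems 3.3 and 4.3 it suffices to determine $\omega$. Since $G(\Phi(z),\Phi(0))=-\frac1{2\pi}\log|z|$, estimate (6) gives $\gamma(\Phi(z))\asymp1-|z|$. Together with (7), this shows for small $t$ that

$$m(t)\asymp\int_{1-t}^1I(\rho)\,d\rho,\qquad I(\rho):=\int_0^{2\pi}|\Phi'(\rho e^{i\varphi})|^2\,d\varphi.$$

The function $I$ is nondecreasing, so $m(t)\le Ct$ is equivalent to $\Phi'\in H^2$. It is also equivalent to $\omega(s)\le C\sqrt s$. One implication follows from (9), and the other from $m(t)\le\omega(t\,m(t))$.

For a polygon with angles $\vartheta_j$ and prevertices $z_j$, the Schwarz–Christoffel formula gives $|\Phi'(z)|\asymp\prod_j|z-z_j|^{\vartheta_j/\pi-1}$. In the three cases, $I(\rho)$ is therefore comparable, as $\rho\to1$, to

$$1,\qquad|\log(1-\rho)|,\qquad(1-\rho)^{2\vartheta/\pi-1}.$$

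Hence $m(t)$ is comparable to $t$, $t|\log t|$ and $t^{2\vartheta/\pi}$, respectively. By (7) and (9), $\omega(s)\asymp m(s/\omega(s))$ for small $s$. Moreover, $|\log\ell(s)|\asymp|\log s|$, since $s/|\Omega|\le\ell(s)\le C\sqrt s$. Solving for $\omega(s)$ gives the orders $s^{1/2}$, $(s|\log s|)^{1/2}$ and $s^{2\vartheta/(\pi+2\vartheta)}$. □

| Domain | Exact order of the control error for $\tau=0$ |
|---|---|
| disc, regular pentagon | $\varepsilon^{1/4}$ |
| square | $(\varepsilon\log(1/\varepsilon))^{1/4}$ |
| equilateral triangle | $\varepsilon^{1/5}$ |
| isosceles right triangle | $\varepsilon^{1/6}$ |

Table 1: Dependence of the order on the domain

Reentrant corners have no influence on these orders, whereas the exponent tends to zero with the smallest angle. Thus, under (F) alone, every Lipschitz domain admits a positive order by Lemma 2.2 and Theorem 3.3, but no positive order is valid for all of them.
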